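\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Err}{\mathcal{E}}
\begin{document}

\title[Cooperative beam tracking at high photon flux]{Cooperative Optical Beam Tracking at High Photon Flux: Conditions for Asymptotic Optimality of Centering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a two-way optical link, each station steers its beam using photons whose rate depends on the aim of the other station. Komaee modeled this coupling and stated that the received energy is maximized by keeping both estimated pointing errors at zero. We show that this control, and the accompanying upper bound, can be beaten by an arbitrarily large factor. We then prove a replacement theorem for the same model, assuming nondegenerate angular noise and peak photon rates of order $\lambda\to\infty$ at all times. A short search followed by centering loses an explicit amount of order $\sqrt\lambda$. This loss is optimal, including its constant, if the line of sight has no Brownian component, or if the link is balanced and the focal spot is no wider than the beam. Some such condition is needed: with a Brownian line of sight and a wide spot, one station can reduce the constant by signaling with its beam.
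\end{abstract}

\maketitle

\section{Introduction}
A narrow laser beam delivers its energy only while it is aimed accurately. The stations of a two-way link maintain their aim by using each other's light as a beacon~\cite{GK}. A station that points badly therefore deprives its partner of measurements, and the resulting error of the partner deprives it of measurements in turn. We ask how much energy must be lost in such a loop, and which control attains the minimum.

Early analyses of the loop were deterministic~\cite{MSP}. For a single station, Snyder and Fishman~\cite{SF} and Rhodes and Snyder~\cite{RS} developed a Gaussian filter driven by individual photons. Komaee~\cite{K} formulated the two-station problem. Theorem~1 of that paper expresses the received energy as a number $g_0$, obtained from a partial differential equation, minus nonnegative penalties that vanish when both estimated errors are zero. We call this control \emph{centering}. Related work includes active pointing with a separate feedback link~\cite{KKN}, the dissertation~\cite{Kthesis}, and a mean field formulation with observed states and quadratic cost~\cite{NL}. In other models, signaling through the plant~\cite{W,GS,CG} and probing for information~\cite{MZ} are known to improve performance. We know of no earlier work that bounds their benefit for the coupled link.

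The theorem of~\cite{K} cannot be strengthened as it stands, because it is false (Theorem~\ref{T2}(a)). Our main result, Theorem~\ref{T1}, replaces it by an asymptotic statement. It assumes that the angular noise is nondegenerate and that the peak photon rates stay comparable to a large parameter~$\lambda$. It keeps the common line of sight, the time-varying coefficients and the exact coupling, and its bounds apply to arbitrary nonlinear controls. It determines the optimal loss to leading order when the line of sight is smooth, or when a parameter~$\kappa$ comparing the spot with the beam is at most one. For equal rates and any~$\kappa$, our control is asymptotically within a factor two of the least loss available to a controller that sees both detectors.

The proof splits the loss exactly into a relative entropy and a quadratic cost, and uses the first to limit what signaling can save in the second. Bounding the error of a mismatched filter by relative entropy is an idea found in Clark, Ocone and Coumarbatch~\cite{COC}. Measuring information per unit cost by relative entropy is due to Verd\'u~\cite{V}. The unimportance of the drift at high signal-to-noise ratio is familiar from Picard~\cite{Pi}, and scanning is a standard means of acquisition~\cite{GK}.

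\section{System Description}
The link is that of~\cite{K}. We write $i\in\{a,b\}$ for a station and $j$ for the opposite one. The laser and the receiving lens of a station share one steerable axis. The angle between this axis and the line of sight (LOS), multiplied by the focal length, is the error $y_t^i\in\mathbb R^2$.

This error has two effects. On the detector of station~$i$, incoming light forms a Gaussian spot with center $y_t^i$ and covariance~$R_t$. At station~$j$, the received power is multiplied by
\[
f(y_t^i)=\exp\bigl(-\rho|y_t^i|^2\bigr),\qquad \rho>0.
\]
As in~\cite{K}, the detectors are unbounded and report exact positions, and there is no background light or propagation delay.

We use $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $|z|_R^2=z^TR_tz$. Time subscripts are often omitted.

\section{The Model}
On the interval $[0,T]$ the errors satisfy
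\begin{equation}\label{state}
dx_t^i=A_tx_t^i\,dt+B_t\,dU_t^i+D_t\,dw_t^i,\qquad y_t^i=C_tx_t^i,
\end{equation}
where $U^i$ is the integrated control, $w^i=(w^{p,i},w^d)$ and $D=[D^p\;\;D^d]$. The standard Wiener processes $w^{p,a}$ and $w^{p,b}$ disturb the pointing assemblies, and $w^d$ drives the common LOS. These three processes and the Gaussian vector $x_0=(x_0^a,x_0^b)$ are independent. We call the LOS \emph{smooth} if $C_tD_t^d=0$ for all~$t$. This holds, for example, when noise acts on its velocity or acceleration only.

Write $y^i=s^i+c^i$, where $s^i$ is the output with zero control and $c^i$ is the response to the control. A policy $c=(c^a,c^b)$ is \emph{admissible} if each $c^i$ is a predictable functional of the record of detector~$i$. It is \emph{centralized} if each $c^i$ is a predictable functional of both records. Every admissible policy is thus also centralized. As in~\cite[Lemma~1]{K}, impulsive controls are allowed.

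Fix deterministic peak rates $\nu_t^a,\nu_t^b$; random rates are treated in Corollary~\ref{C2}. Let $\bar N^a,\bar N^b$ be Poisson processes with these rates, independent of each other and of the variables above. Each point, or \emph{potential photon}, carries independent marks $n\sim\mathcal N(0,I)$ and $u$ uniform on $[0,1]$. A point of $\bar N^i$ at time~$t$ is detected if $u\le f(y_t^j)$ and is lost otherwise. A detected photon is recorded at $r=y_t^i+R_t^{1/2}n$. The detections $N^i$ then have rate
\[
\mu_t^i=\nu_t^if(y_t^j)
\]
and the space-time intensity specified in~\cite{K}.

Given weights $\alpha^i$, put $\omega_t^i=\alpha^i\nu_t^i$. The objective and its value under perfect pointing are
\[
J=\sum_i\alpha^i\,\E\int_0^T\mu_t^i\,dt,\qquad J_{\max}=\int_0^T(\omega_t^a+\omega_t^b)\,dt .
\]
Maximizing $J$ means minimizing the \emph{loss}
\[
L=J_{\max}-J=\sum_i\E\int_0^T\omega_t^j\bigl(1-f(y_t^i)\bigr)dt .
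\]
Our positive results use two assumptions.
\begin{enumerate}
\item[(A1)] $A$, $B$, $D$ and $(CB)^{-1}$ are bounded, $C$ and $R$ are Lipschitz, and $R_t$ and
\[
G_t=R_t^{-1/2}C_tD_tD_t^TC_t^TR_t^{-1/2}
\]
are uniformly positive definite.
\item[(A2)] $\alpha^a,\alpha^b>0$, and the rates are measurable with $\delta_0\lambda\le\nu_t^i\le\lambda/\delta_0$ for a fixed $\delta_0>0$.
\end{enumerate}
We let $\lambda\to\infty$ with all data other than the rates fixed. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ do not depend on $\lambda$, the paths $\nu^i$ or the policy.

\section{The Control Problem}
We begin with the estimator. Put $S^i=R^{-1/2}s^i$ and $Y^i=R^{-1/2}y^i$. A detection gives station~$i$ the measurement
\[
m=R_t^{-1/2}(r-c_t^i)=S_t^i+n .
\]
We process it with the filter of~\cite{SF,RS} for a signal without drift. Between detections, $\hat S$ is constant and $\dot p=G$. At a detection,
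\begin{equation}\label{filter}
K=p(I+p)^{-1},\qquad \hat S\leftarrow\hat S+K(m-\hat S),\qquad p\leftarrow K .
\end{equation}
We do not assume that $\hat S$ is a conditional mean.

The policy $c^*$ has two phases. Let $t_s=\lambda^{-0.51}$.
\begin{enumerate}
\item \emph{Search.} During $(0,t_s]$, $c^{*i}$ visits the points of $\mathbb Z^2$ of norm at most $\log\lambda$, spending equal time at each.
\item \emph{Centering.} At time $t_s$, station~$i$ starts~\eqref{filter} with $p=0$ and with $\hat S^i$ equal to the average of its measurements (zero if there are none). Afterwards $c_t^{*i}=-R_t^{1/2}\hat S_{t-}^i$.
\end{enumerate}
We denote the resulting errors by $y^{*i}$.

Let $P^i$ solve the $2\times2$ Riccati equation
\begin{equation}\label{ric}
\dot P_t^i=G_t-\nu_t^i(P_t^i)^2,\qquad P_0^i=\lambda^{-1/2}I,
\end{equation}
and define
\begin{gather*}
L^*=\rho\sum_i\int_0^T\omega_t^j\tr(R_tP_t^i)\,dt,\\
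\kappa=\sup_{t,i}\,2\rho\|R_t\|\frac{\omega_t^j}{\omega_t^i},\qquad
\chi=\sup_{t,i}\frac{\nu_t^a+\nu_t^b}{\nu_t^i}.
\end{gather*}
All policies are defined on one probability space, so we can measure the distance from $c$ to $c^*$ by
\[
d(c,c^*)=\sum_i\E\int_0^T\min\bigl\{\lambda|y_t^i-y_t^{*i}|^2,\sqrt\lambda\bigr\}\,dt .
\]

\begin{theorem}\label{T1}
Assume \textup{(A1)} and \textup{(A2)}, and put $\Err=\lambda^{1/2-1/200}$. Then $L^*\asymp\sqrt\lambda$, and the following hold.
\begin{enumerate}
\item[(i)] The admissible policy $c^*$ has $L=L^*+O(\Err)$.
\item[(ii)] Every admissible policy has $L\ge L^*/\max\{1,\kappa\}-O(\Err)$.
\item[(iii)] Every centralized policy has $L\ge L^*/\chi-O(\Err)$.
\item[(iv)] Suppose that the LOS is smooth and $c$ is centralized, or that $c$ is admissible and $\kappa\le\kappa_0$ for a fixed $\kappa_0<1$. Then, for a constant $\delta_1>0$,
\[
J\le J_{\max}-L^*-\delta_1\,d(c,c^*)+O(\Err).
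\]
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{AppA}.
\end{proof}

\begin{corollary}\label{C1}
Assume \textup{(A1)} and \textup{(A2)}. If the LOS is smooth or $\kappa\le1$, the supremum of $J$ over admissible policies is $J_{\max}-L^*+O(\Err)$, and $c^*$ attains it within $O(\Err)$. If $\nu^i=\lambda\bar\nu^i$, where $\bar\nu^i$ and $D$ are fixed and piecewise continuous, then
\[
\lim_{\lambda\to\infty}\frac{L^*}{\sqrt\lambda}
=\rho\int_0^T\tr\bigl(R_tG_t^{1/2}\bigr)
\left(\frac{\alpha^a\bar\nu_t^a}{\sqrt{\bar\nu_t^b}}+\frac{\alpha^b\bar\nu_t^b}{\sqrt{\bar\nu_t^a}}\right)dt .
\]
\end{corollary}
\begin{proof}
The first claim follows from (i), (ii) and (iv). For the second, $X=\sqrt\lambda P^i$ is positive definite and bounded by (P-2) of Appendix~\ref{AppA}, and $\dot X=\sqrt\lambda\,(G-\bar\nu^iX^2)$. Fix a continuity point $t>0$ and let $\Pi=(G_t/\bar\nu_t^i)^{1/2}$. Since
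\[
\tr\{(X-\Pi)(X^2-\Pi^2)\}=\tr\{(X-\Pi)^2(X+\Pi)\}\gtrsim|X-\Pi|^2,
\]
Gronwall's inequality on $[t-\lambda^{-1/4},t]$ gives $X_t\to\Pi$. Now apply dominated convergence.
\end{proof}

\begin{corollary}\label{C2}
Assume \textup{(A1)}. Let the rates be random, independent of $x_0$ and of the Wiener processes, and satisfy \textup{(A2)} almost surely. If the LOS is smooth or $\kappa\le1$ almost surely, the optimal value is $\E[J_{\max}-L^*]+O(\Err)$. It is attained within $O(\Err)$ by $c^*$, even if competing policies know the rates in advance.
\end{corollary}
\begin{proof}
Condition on the rates. The error terms are uniform, and $c^*$ depends on the rates only through the number~$\lambda$.
\end{proof}

\begin{remark}
The beam profile $f$ is proportional to a Gaussian density of covariance $I/(2\rho)$. For a \emph{balanced} link, meaning $\omega^a=\omega^b$, the condition $\kappa\le1$ reads $R_t\preceq I/(2\rho)$: the spot is no wider than the beam.
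\end{remark}

\begin{remark}
Part (iv) is also a uniqueness statement. Under its hypotheses, any policy with $L=L^*+o(\sqrt\lambda)$ satisfies $\lambda^{1/4}(y^i-y^{*i})\to0$ in measure with respect to time and probability.
\end{remark}

Every policy that we construct has finite variation. The next lemma, a variant of~\cite[Lemma~1]{K}, supplies the corresponding input.

\begin{lemma}
Let $A$, $B$ and $(CB)^{-1}$ be bounded and $C$ Lipschitz. If $c^i$ has finite variation and $c_0^i=0$, it is the response to
\[
dU^i=(CB)^{-1}\bigl\{dc^i-(CA+\dot C)\tilde x\,dt\bigr\},
\]
where $d\tilde x=A\tilde x\,dt+B\,dU^i$ and $\tilde x_0=0$.
\end{lemma}
\begin{proof}
Substitution gives $d(C\tilde x)=dc^i$.
\end{proof}

Finally, we show that the exact statement in~\cite{K} fails, that its control can lose more than order $\sqrt\lambda$, and that Corollary~\ref{C1} needs some condition on the LOS or on~$\kappa$. The \emph{Brownian link} is the system with $T=\alpha^i=1$, $\nu^i=\lambda$, $R=\varrho I$, $A=0$, $B=C=I$ and
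\[
s_t^a=s_t^b=s_0+\sqrt\varrho\,w_t^d,\qquad s_0\sim\mathcal N(0,\varsigma I).
\]
It satisfies (A1) and (A2), with $\kappa=2\rho\varrho$ and $L^*=2\kappa\sqrt\lambda$.

\begin{theorem}\label{T2}\leavevmode
\begin{enumerate}
\item[(a)] For every large $\lambda$ there is a system satisfying the hypotheses of~\cite{K} in which $g_0\le2$ and the centering control of~\cite{K} has $J\le2$, while some admissible policy has $J\gtrsim\lambda$.
\item[(b)] On the Brownian link, the centering control of~\cite{K} has
\[
L\ge\lambda^{1-1/(2\rho\varsigma)-o(1)}.
\]
If $\rho\varsigma>1$, then $L/L^*\to\infty$ for every $\varrho>0$.
\item[(c)] On the Brownian link, some admissible policy has
\[
L\le L^*-\Bigl(\frac{\kappa}{198}-\frac12\Bigr)\sqrt\lambda+o(\sqrt\lambda).
\]
In particular, $c^*$ is not optimal to leading order on this link if $\kappa\ge100$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{AppB}.
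\end{proof}

\begin{remark}
The argument of~\cite{K} takes the posterior of $x^a$ to be the Gaussian law produced by the filter of~\cite{RS}. This is valid when the detection times carry no information about~$x^a$. Here their rate depends on $y^b$, which is related to $x^a$ through both the LOS and the feedback loop.
\end{remark}

\section{Conclusion}
At high flux and with nondegenerate angular noise, a short search followed by centering minimizes the pointing loss to leading order, provided that the LOS is smooth or $\kappa\le1$. The policy uses a two-dimensional filter and needs neither the weights nor the fading paths. We have not determined the optimum at finite flux, with degenerate~$G$, or with rates that can vanish. For the Brownian link, the range $1<\kappa\le99$ remains open.

\appendix
\section{Proof of Theorem~\ref{T1}}\label{AppA}
Put
\[
\eps=\lambda^{-1/2},\qquad M=\lambda^{1/100},\qquad \Delta=M\eps,\qquad Z=M^4\sqrt\eps,
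\]
so that $t_s=\eps/M$ and $\Err=\sqrt{\lambda/M}$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(\lambda^{-k})$ for every~$k$. In integrands and jump formulas, filter variables denote left limits.

We first establish three preliminaries in the following setting. A signal satisfies
\[
dS=\beta\,dt+\sigma\,dw,
\]
where $\sigma$ is bounded and deterministic, $G=\sigma\sigma^T$ satisfies $\underline gI\preceq G\preceq\bar gI$ with $\underline g>0$, and $|S_0|+\sup_t|\beta_t|$ has Gaussian tails. By (A1), each $S^i$ has this form, with $\beta$ linear in the uncontrolled state. A Poisson stream $\bar N$ of rate $\nu\in[\delta_0\lambda,2\lambda/\delta_0]$ is thinned, without regard to the current mark~$n$, to a stream $N$ of predictable rate $\mu\le\nu$. The filter~\eqref{filter} starts at $t_*\in\{0,t_s\}$ with $p=0$. Its error $z=S-\hat S$ obeys
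\begin{equation}\label{z}
dz=\beta\,dt+\sigma\,dw-K(z+n)\,dN .
\end{equation}
We assume that $|z_{t_*}|\le M\sqrt\eps$ w.o.p., and that each moment of $z_{t_*}$ is polynomially bounded in~$\lambda$. Since $0\preceq K\preceq I$,
\[
\sup_t|z_t|\le|z_{t_*}|+2(\bar N_T+1)\sup_t|S_t|+\sum|n| .
\]
The right side also has polynomially bounded moments. Exceptional events therefore contribute $O(\lambda^{-k})$, for every~$k$, to the expectations below, and we omit these contributions.

Divide time after $t_*$ into consecutive windows of length~$\Delta$. A complete window is \emph{dark} if its number of detections is less than half the integral of $\nu$ over it. Let $\tau$ be the end of the first dark window, or $T$ if there is none.

\medskip
\noindent\textbf{P-1)} \emph{On $[t_*,\tau]$ we always have $\|p\|\lesssim\Delta$, and w.o.p.\ $\sup|z|\lesssim Z$.}

\begin{proof}
The largest eigenvalue $\bar p$ of $p$ grows at rate at most $\bar g$ and falls by $\bar p^2/(1+\bar p)$ at a detection. Let $\Gamma=(12\bar g/\delta_0)^{1/2}$. Suppose that $\bar p\le\Gamma\eps+\bar g\Delta$ at the start of a window that is not dark. If $\bar p>\Gamma\eps$ throughout the window, detections lower it by at least
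\[
\tfrac12\delta_0\lambda\Delta\cdot\tfrac12\Gamma^2\eps^2=3\bar g\Delta,
\]
which is a contradiction. Hence $\bar p\le\Gamma\eps$ at some time in the window, and $\bar p\le\Gamma\eps+\bar g\Delta$ at its end. By induction, $\bar p\le\Gamma\eps+2\bar g\Delta$ up to~$\tau$.

The smallest eigenvalue $\underline p$ grows at rate at least $\underline g$. At a detection it is multiplied by $(1+\underline p)^{-1}=\|I-K\|$. Let $\Psi(s,t)\le1$ be the product of these factors over $(s,t]$. Then $\underline p_t\ge\underline g\,(t-s)\Psi(s,t)$. The bound on $\bar p$ thus gives a deterministic $\Delta'\asymp\Delta$ such that $\Psi(s,s+\Delta')\le\frac12$ whenever $s+\Delta'\le\tau$.

Write~\eqref{z} as $dz=dF-Kz\,dN$, and cut $[t_*,\tau]$ into intervals of length $\Delta'$, the last possibly shorter. W.o.p.\ each contains $O(\lambda\Delta)$ potential photons, so $\sum\|K\|\lesssim\lambda\Delta^2=M^2$ on each. W.o.p.\ the oscillation of $F$ on each is at most $M^2\sqrt\eps$. Indeed, the drift contributes $O(\Delta\log\lambda)$ and the Wiener integral has variance $O(M\eps)$, while $\sum Kn$ has centered, conditionally Gaussian increments of total variance $O(\lambda\Delta^3)=O(M^3\eps)$.

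On an interval starting at $s$, the process $z'=z-(F-F_s)$ changes only at detections, where it becomes $(I-K)z'-K(F_{t-}-F_s)$. Consequently
\[
|z_t|\le\Psi(s,t)|z_s|+O(M^4\sqrt\eps).
\]
Iterating over the intervals proves the claim.
\end{proof}

Let $P$ solve~\eqref{ric} with the present $G$ and $\nu$, and define
\[
d\xi=-\nu P\xi\,dt+\sigma\,dw-Pn\,d\bar N,\qquad\xi_0=0 .
\]
This process uses all potential photons, so it does not depend on the policy.

\medskip
\noindent\textbf{P-2)} \emph{The eigenvalues of $P_t$ are $\asymp\eps$. The variables $\xi_t/\sqrt\eps$ have exponential tails uniformly in $t$ and $\lambda$, and $\int_0^T\|\E\xi_t\xi_t^T-P_t\|\,dt\lesssim\eps^2$.}

\begin{proof}
Compare the extreme eigenvalues of $P$ with the scalar equations $\dot x=\bar g-\nu x^2$ and $\dot x=\underline g-\nu x^2$. This proves the first claim. The transition matrix $\Phi$ of $-\nu P$ therefore satisfies $\|\Phi(t,s)\|\le e^{-\delta(t-s)/\eps}$ for a constant $\delta>0$. For $|\theta|\le\eps^{-1/2}$,
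\[
\log\E e^{\theta^T\xi_t}=\int_0^t\Bigl\{\tfrac12|\sigma_s^T\Phi(t,s)^T\theta|^2+\nu_s\bigl(e^{|P_s\Phi(t,s)^T\theta|^2/2}-1\bigr)\Bigr\}ds\lesssim1 .
\]
Finally, $P$ and $\E\xi\xi^T$ both solve $\dot X=G+\nu P^2-\nu(PX+XP)$. Their difference is $\eps\Phi(t,0)\Phi(t,0)^T$.
\end{proof}

In particular, $L^*\asymp\sqrt\lambda$.

\medskip
\noindent\textbf{P-3)} \emph{Suppose that $\ell=\E\int_{t_*}^T(\nu-\mu)\,dt\lesssim M^8/\eps$. Then}
\begin{equation}\label{close}
\E\int_{t_*}^\tau|z-\xi|^2dt\lesssim M^{20}\eps^2 .
\end{equation}
\emph{If also $t_*\le\tau'\le\tau$ with $\Pr\{\tau'<T\}\lesssim1/M$, and $0\le\omega_t\lesssim\lambda$ is deterministic, then}
\begin{equation}\label{quad}
\E\int_{t_*}^{\tau'}\omega|z|_R^2\,dt=\int_0^T\omega\tr(RP)\,dt+O(\Err).
\end{equation}

\begin{proof}
The matrix $q=p-P$ has derivative $\nu P^2$ between detections and jumps by $-pK=-p^2+p^2K$. Up to $\tau$, the drift of $|q|^2$, including the compensator of its jumps, is
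\[
-2\nu\tr\{q(p^2-P^2)\}+O\bigl(\Delta^3(\nu-\mu)+\lambda\Delta^4\bigr).
\]
The trace equals $\tr\{q^2(p+P)\}\gtrsim\eps|q|^2$. Hence
\[
\E\int_{t_*}^\tau|q|^2dt\lesssim\eps\bigl(\eps^2+\Delta^3\ell+\lambda\Delta^4\bigr)\lesssim M^{11}\eps^3 .
\]
The same bound holds for $K-P=q+O(\Delta^2)$.

The process $\zeta=z-\xi$ has no Wiener part. It jumps by $-Kz+(P-K)n$ at a detected photon and by $Pn$ at a lost one. The drift of $|\zeta|^2$ is
\begin{align*}
&-2\nu\zeta^TP\zeta+2\zeta^T\{\beta+\nu(P-K)z\}+2(\nu-\mu)\zeta^TKz\\
&\qquad+\mu\bigl(|Kz|^2+|P-K|^2\bigr)+(\nu-\mu)|P|^2 .
\end{align*}
Here $\nu\zeta^TP\zeta\gtrsim|\zeta|^2/\eps$. Apply Young's inequality to the second term. By (P-1) and (P-2), for each $t$ we have $|z_t|,|\zeta_t|\lesssim Z$ w.o.p.\ on $\{t\le\tau\}$. Therefore
\begin{align*}
\frac1\eps\,\E\int_{t_*}^\tau|\zeta|^2dt
&\lesssim M^2\eps+\eps\bigl(1+\lambda^2Z^2M^{11}\eps^3\bigr)+\ell\Delta Z^2\\
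&\qquad+\lambda\Delta^2Z^2+\lambda M^{11}\eps^3+\ell\eps^2\;\lesssim\;M^{19}\eps,
\end{align*}
which gives~\eqref{close}.

By the Cauchy--Schwarz inequality, replacing $z$ by $\xi$ in~\eqref{quad} costs $O(\lambda M^{10}\eps^{3/2})=O(\lambda^{0.35})$. Extending the integral to $[0,T]$ then costs $O(1+\lambda\eps M^{-1/2})=O(\Err)$. The last claim of (P-2) completes the proof.
\end{proof}

We now prove the theorem in four steps.

\medskip
\noindent\textbf{Step I: the policy $c^*$.}
W.o.p.\ $|s_0^i|\le\log\lambda-1$, and $s^i$ moves by at most one during the search. There is then a dwell, of length $\gtrsim t_s/\log^2\lambda$, during which $|y^i|\le2$. So w.o.p.\ each station detects $\gtrsim1/(M\eps\log^2\lambda)$ photons. The search is open loop, so the marks $n$ are independent of which photons are detected. Given so many detections, their average is Gaussian with standard deviation $O(\sqrt{M\eps}\log\lambda)$. Also, $S^i$ oscillates by at most $\sqrt\eps$ on $[0,t_s]$ w.o.p. Thus $|z_{t_s}^i|\le M\sqrt\eps$ w.o.p., and $z_{t_s}^i$ has bounded moments. The preliminaries apply at both stations with $t_*=t_s$.

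After $t_s$ we have $Y^i=z^i$. Let $\tau'=\tau^a\wedge\tau^b$. By (P-1), w.o.p.\ $f(y^a),f(y^b)\ge\frac34$ on $(t_s,\tau']$, so every photon with $u\le\frac34$ in this interval is detected. By the Poisson tail bound, w.o.p.\ every window contains at least $\frac12\int\nu^i$ such photons at station~$i$. No window ending by $\tau'$ is then dark, and so $\tau'=T$ w.o.p.

It follows that $\ell\lesssim\lambda Z^2=M^8/\eps$. Since $1-f(y)=\rho|y|^2+O(|y|^4)$, equation~\eqref{quad} gives
\[
L=L^*+O(\Err+\lambda t_s+\lambda Z^4)=L^*+O(\Err).
\]
This proves (i).

\medskip
\noindent\textbf{Step II: an identity for the loss, and three reference laws.}
Define the nonnegative quantities
\begin{align*}
H^i&=\E\int_0^T\nu^i\bigl\{f(y^j)\log f(y^j)-f(y^j)+1\bigr\}dt,\\
\Lambda^i&=\rho\,\E\int_0^T\omega^j|y^i|^2f(y^i)\,dt .
\end{align*}
Because $-\log f(y)=\rho|y|^2$, every policy satisfies
\begin{equation}\label{identity}
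L=\sum_i\bigl(\alpha^iH^i+\Lambda^i\bigr).
\end{equation}

We may assume $L\le L^*+2T\sqrt\lambda$, since otherwise (ii)--(iv) hold with any $\delta_1\le1$. The expected number of lost photons is then $O(\sqrt\lambda)$. Fix $i$. For the purpose of analysis, we run a filter from $t_*=0$ with $\hat S_0=S_0$, and choose a filtration $\mathscr G$ and a stopping time $\tau'$, in one of three ways.
\begin{enumerate}
\item[(D)] \emph{Admissible policy.} Filter $S=S^i$ from $N^i$. Let $\mathscr G$ be generated by $x_0$ and the record of~$i$. Put $\tau'=\tau$.
\item[(S)] \emph{Centralized policy and smooth LOS.} Run the filter of (D) at both stations. Let $\mathscr G$ be generated by $x_0$ and both records. Put $\tau'=\tau^a\wedge\tau^b$. Symbols without a superscript refer to station~$i$.
\item[(M)] \emph{Centralized policy.} Let $\mathscr G$ be generated by $x_0$, both records and $w^{p,a}-w^{p,b}$. By~\eqref{state}, it determines $S^a-S^b$. Each detection therefore yields a measurement $S+n$ of $S=(S^a+S^b)/2$. Filter $S$ from the merged stream, for which $\nu=\nu^a+\nu^b$, and put $\tau'=\tau$. Here $w=((w^{p,a}+w^{p,b})/\sqrt2,\,w^d)$, and the diffusion matrix is some $\bar G\succeq G/2$.
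\end{enumerate}
In each case $\tau'$ is a $\mathscr G$-stopping time, and
\[
Y^i=z+v^i\quad\text{with $v^i$ $\mathscr G$-predictable.}
\]
W.o.p.\ every window contains at least $\frac34\int\nu$ potential photons. A dark window then requires $\gtrsim\lambda\Delta=M\sqrt\lambda$ lost photons. Markov's inequality gives $\Pr\{\tau'<T\}\lesssim1/M$, so (P-3) applies.

We next define a reference law $Q$ for $x_0$, the Wiener processes and the records. Keep the policy functionals and the conditional law of the photon positions, and make two changes.

First, let $w+\int\sigma^T(\sigma\sigma^T)^{-1}\beta\,dt$ be a Wiener process, so that $S$ has no drift. This is an equivalent change of law, since it only alters the bounded drift matrix of a linear equation. In case (S) we make it at both stations, where it involves only $w^{p,a}$ and $w^{p,b}$. In case (M) it leaves $w^{p,a}-w^{p,b}$ an independent Wiener process.

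Second, change the detection rates. In case (D), replace $\mu^i$ by $\tilde\mu^i=\nu^i$ and keep $\tilde\mu^j=\mu^j$. In cases (S) and (M), use
\[
\tilde\mu^a=\nu^af(R^{1/2}v^b),\qquad\tilde\mu^b=\nu^bf(R^{1/2}v^a).
\]

Under $Q$ the filter is exact. In case (D), the times and marks $n$ at station~$i$ form a marked Poisson process independent of $x_0$ and $S$, so~\eqref{filter} is the Kalman filter. In cases (S) and (M), both rates are $\mathscr G$-predictable and cancel from Bayes' formula, which leaves only the Gaussian measurement densities. In case (S) the two signals are independent given $x_0$, so the posterior factorizes. In all cases, given the $\mathscr G$-past and the occurrence of a detection, the innovation $m-\hat S=z+n$ has law $\mathcal N(0,I+p)$ under~$Q$.

Let $H$ be the relative entropy of the true law with respect to $Q$, both restricted to events up to~$\tau'$. The likelihood formulas for a change of drift and of point process intensity~\cite{Br,JS} give
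\[
H=O(1)+\sum_{l=a,b}\E\int_0^{\tau'}\Bigl(\mu^l\log\frac{\mu^l}{\tilde\mu^l}-\mu^l+\tilde\mu^l\Bigr)dt .
\]
The $O(1)$ term is half the expected integral of the squared change of drift. Thus
\begin{equation}\label{HD}
H\le H^i+O(1)\qquad\text{in case (D).}
\end{equation}
In the other cases, consider the term $l=j$; the term $l=i$ is symmetric. Put $y=y^i$, $\hat y=R^{1/2}v^i$ and $\psi=\log f(\hat y)-\log f(y)$. Let $y'$ be the shorter of $y$ and $\hat y$. Then $|\psi|\lesssim|z|(|y'|+|z|)$ and $\rho|y'|^2f(y')\le1-f(y')\le1-f(y)$. The integrand is therefore
\[
\nu^jf(y)(e^\psi-1-\psi)\le\tfrac12\nu^j\psi^2f(y')\lesssim\lambda\bigl\{|z|^2(1-f(y))+|z|^4\bigr\}.
\]
By (P-1),
\begin{equation}\label{HS}
H\lesssim1+Z^2L+\lambda Z^4\lesssim M^{16}\qquad\text{in cases (S) and (M).}
\end{equation}

\medskip
\noindent\textbf{Step III: the benefit of departing from the estimate.}
For a bounded $\mathscr G$-predictable process $\theta$, let
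\[
\Upsilon=\int_0^{\tau'}\bigl\{\theta^T(z+n)-\tfrac12\theta^T(I+p)\theta\bigr\}dN .
\]
Under $Q$, each factor of $e^\Upsilon$ has conditional mean one, so $\E_Qe^\Upsilon\le1$. The Donsker--Varadhan inequality~\cite{DE} states that $\E\Upsilon\le H+\log\E_Qe^\Upsilon$. Computing $\E\Upsilon$ under the true law, we obtain
\begin{equation}\label{DV}
\E\int_0^{\tau'}\mu\bigl\{\theta^Tz-\tfrac12\theta^T(I+p)\theta\bigr\}dt\le H .
\end{equation}

Let $h=v^i$ if $|v^i|\le M^5\sqrt\eps$, and $h=0$ otherwise. Put $\gamma_0=\sup_t2\rho\|R\|\omega^j/\nu$, and take a number $\gamma\ge\gamma_0$ with $\gamma\asymp1$. Substitute
\[
\theta=-\frac{2\rho\,\omega^j}{\gamma\nu}Rh
\]
in~\eqref{DV}. Replacing $\mu$ by $\nu$ costs $O(\sqrt\lambda\,M^{10}\eps)$, and dropping $p$ costs $O(\lambda\Delta M^{10}\eps)$. Since $|Rh|^2\le\|R\|\,|h|_R^2$, this gives
\begin{equation}\label{cross}
\gamma H+\rho\,\E\int_0^{\tau'}\omega^j\Bigl(2h^TRz+\frac{\gamma_0}{\gamma}|h|_R^2\Bigr)dt\ge-O(M^{11}).
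\end{equation}

Whenever $|z|\lesssim Z$, we have for large $\lambda$
\begin{equation}\label{point}
|y^i|^2f(y^i)\ge|z+h|_R^2+\eps\mathbf 1_{\{h\ne v^i\}}-O\bigl(M^{20}\eps^2+Z^2(1-f(y^i))\bigr).
\end{equation}
If $h=v^i$, this follows from $f(y)\ge1-\rho|y|^2$. If $h\ne v^i$, the first two terms on the right are $O(Z^2)=O(M^8\eps)$, and $|y^i|\gtrsim M^5\sqrt\eps$. In that case either $|y^i|\le1$ and the left side is $\gtrsim M^{10}\eps$, or $|y^i|>1$ and $1-f(y^i)\gtrsim1$. This proves~\eqref{point}.

Multiply~\eqref{point} by $\rho\omega^j$, integrate up to $\tau'$ and take expectations. The error term contributes $O(M^{20}+Z^2L)=O(\Err)$. Adding~\eqref{cross} and using~\eqref{quad}, we find a constant $\delta>0$ such that
\begin{equation}\label{core}
\begin{split}
\Lambda^i+\gamma H\ge{}&\rho\int_0^T\omega^j\tr(RP)\,dt-O(\Err)\\
&+\delta\Bigl(1-\frac{\gamma_0}{\gamma}\Bigr)\lambda\,\E\int_0^{\tau'}\min\{|v^i|^2,\eps\}\,dt .
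\end{split}
\end{equation}

\medskip
\noindent\textbf{Step IV: the lower bounds.}
In case (D), $P=P^i$ and $\gamma_0\le\alpha^i\kappa$. Choose $\gamma=\alpha^i\max\{1,\kappa\}$ and sum~\eqref{core} over~$i$. By~\eqref{identity} and~\eqref{HD},
\[
\max\{1,\kappa\}\,L\ge L^*-O(\Err),
\]
which is (ii).

In cases (S) and (M), choose $\gamma=2\gamma_0$. Then $\gamma H=O(\Err)$ by~\eqref{HS}, and $L\ge\Lambda^a+\Lambda^b$ by~\eqref{identity}. In case (M), $P$ solves $\dot P=\bar G-(\nu^a+\nu^b)P^2$, whereas $X=P^i/\chi$ solves $\dot X=G/\chi-\chi\nu^iX^2$. Since $\chi\ge2$, we have $G/\chi\preceq\bar G$ and $X_0\preceq P_0$. Also $\chi\nu^i\ge\nu^a+\nu^b$. So $P-X$ solves a linear Lyapunov equation with positive semidefinite initial value and forcing. Hence $P\succeq P^i/\chi$, and summing~\eqref{core} proves (iii).

For (iv), use case (S), or case (D) with $\gamma=\alpha^i$. Now $1-\gamma_0/\gamma$ is bounded away from zero. Keeping the last term of~\eqref{core} gives, for some $\delta'>0$,
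\[
L\ge L^*+\delta'\sum_i\lambda\,\E\int_0^{\tau'}\min\{|v^i|^2,\eps\}\,dt-O(\Err).
\]
Let $z^{*i}$ be the filter error under $c^*$. For $t_s<t\le\tau'$,
\[
R^{-1/2}(y^i-y^{*i})=v^i+(z^i-\xi^i)-(z^{*i}-\xi^i).
\]
By~\eqref{close} and Step~I, the last two terms contribute $O(M^{20})$ to $d(c,c^*)$. Times outside $(t_s,\tau']$ contribute $O(\sqrt\lambda/M)$. Thus $d(c,c^*)$ is at most a constant times the sum above, plus $O(\Err)$. This proves (iv).\qed

\section{Proof of Theorem~\ref{T2}}\label{AppB}
\noindent\textbf{Part (a).}
Take $\rho=T=\alpha^i=1$, $\nu^i=\lambda$ and $R=\lambda^7I$. Let $x^i=(x^{p,i},x^d)\in\mathbb R^4$, with $A=D=0$, $B=[I\;\;0]^T$ and $C=[I\;\;{-I}]$. The initial vectors $x_0^{p,a},x_0^{p,b}\sim\mathcal N(0,I)$ and $x^d\sim\mathcal N(0,(\lambda-1)I)$ are independent. Then $s^i\sim\mathcal N(0,\lambda I)$ is constant in time.

For this system, the equation defining $g$ in~\cite{K} is
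\[
-\partial_tg=\lambda\sum_iq^j(1+\mathcal L^ig),\qquad g_T=0 .
\]
Here $q^j=\det(I+2C\Sigma^jC^T)^{-1/2}$, and $\mathcal L^ig$ is the increment of $g$ under one Kalman update of the covariance~$\Sigma^i$. This is the backward equation of a jump process in which $\Sigma^i$ is updated at rate $\lambda q^j\le\lambda$ and reward accrues at rate $\lambda(q^a+q^b)$. After $k$ updates, $C\Sigma^iC^T=(\lambda^{-1}+k\lambda^{-7})^{-1}I$, so $q^i\le\frac12(\lambda^{-1}+k\lambda^{-7})$. Since $\E k\le\lambda$, we obtain $g_0\le1+\lambda^{-5}$.

After $k$ detections, the centering control of~\cite{K} gives
\[
c^i=-\frac{\lambda}{\lambda^7+k\lambda}\sum_{l=1}^k\bigl(s^i+\lambda^{7/2}n_l\bigr).
\]
Bounding the sum by the sum of norms over all potential photons gives $\E\sup_t|c_t^i|\lesssim\lambda^{-3/2}$. As $f$ is Lipschitz and $\E f(s^i)=1/(1+2\lambda)$, this control has $J\le1+O(\lambda^{-1/2})$.

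Now let both stations run through the same list of the points of $\mathbb Z^2$ of norm at most $\sqrt\lambda/4$, dwelling for time $1/\lambda$ at each. For large $\lambda$ the list ends before time~$\frac12$. At its first detection, a station freezes at its current point.

The event $|x^d|\le\sqrt\lambda/5$, $|x_0^{p,a}|\le1$, $|x_0^{p,b}|\le1$ has probability bounded away from zero. Fix initial states in this event, and let $c'$ be a lattice point nearest to~$x^d$. The probability that neither station detects a photon before the dwell at $c'$ is at least
\[
\exp\Bigl(-2\sup_y\sum_{c\in\mathbb Z^2}f(y+c)\Bigr)>0 .
\]
During that dwell $|y^a|,|y^b|\le2$, so station~$a$ detects a photon with probability at least $1-\exp(-e^{-4})$. It then stays at $c'$, and $\mu^b\ge e^{-4}\lambda$ on $[\frac12,1]$. Hence $J\gtrsim\lambda$.

\medskip
\noindent\textbf{Part (b).}
The control of~\cite{K} is zero until a photon is detected. The event
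\[
|s_0|\ge1+\sqrt{(\log\lambda)/\rho},\qquad\sup_t|s_t-s_0|\le1
\]
has probability $\lambda^{-1/(2\rho\varsigma)-o(1)}$, and on it $f(s_t)\le1/\lambda$. Given such a path, with probability at least $e^{-2}$ neither station ever detects a photon. The realized loss is then at least $2(\lambda-1)$.

\medskip
\noindent\textbf{Part (c).}
We use the notation of Appendix~\ref{AppA}. Here $G=I$ and $P^i=\eps I$. A subscript~$1$ denotes the first coordinate, and $e_1=(1,0)^T$. Let $I_k=(k\eps,(k+1)\eps]$, and call the initial part of $I_k$ of length $1/\lambda$ its \emph{slot}. Put
\[
\vartheta=\frac{(1-e^{-1})^3}{2\sqrt{2\pi}} .
\]
For $2\le k<\lfloor1/\eps\rfloor$, modify $c^*$ as follows.
\begin{enumerate}
\item Station $b$ computes $X_k=\sqrt\eps\int_{I_{k-1}}(m-\hat S^b)_1\,dN^b$. If $X_k>0$, it turns its beam away during the slot of $I_k$ by adding $\lambda e_1$ to~$Y^b$.
\item Station $a$ sets $\Xi_k=1$ if it detects nothing in this slot, and $\Xi_k=0$ otherwise. For the rest of $I_k$ it adds $-4\vartheta\sqrt\eps\,(\Xi_k-\frac12)e_1$ to~$Y^a$.
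\end{enumerate}

The slots occupy a fraction $O(\eps)$ of each window, and elsewhere $Y^i=z^i+O(\sqrt\eps)$. The argument of Step~I, applied to photons outside the slots, again gives $\tau^a=\tau^b=T$ w.o.p.\ and $\ell\lesssim M^8/\eps$. So (P-3) holds.

Turning the beam away for one slot costs at most one unit of loss. At all other times we use $1-f(y)\le\rho|y|^2$. With $V_k=\eps^{-3/2}\int_{I_k}\xi_1^a\,dt$, equations~\eqref{close} and~\eqref{quad} give
\begin{equation}\label{signal}
L\le L^*+\sum_k\Bigl\{\Pr\{X_k>0\}+\rho\varrho\Bigl(4\vartheta^2-8\vartheta\,\E\bigl[(\Xi_k-\tfrac12)V_k\bigr]\Bigr)\Bigr\}+o(\sqrt\lambda).
\end{equation}

To evaluate the sum, define
\[
X_k^0=\eps^{-3/2}\int_{I_{k-1}}\xi_1^b\,dt+\sqrt\eps\int_{I_{k-1}}n_1\,d\bar N^b .
\]
The difference $X_k-X_k^0$ is the first coordinate of
\[
\int_{I_{k-1}}\Bigl\{\eps^{-3/2}(z^b-\xi^b)\,dt+\sqrt\eps\,z^b(d\bar N^b-\lambda\,dt)-\sqrt\eps\,(z^b+n)(d\bar N^b-dN^b)\Bigr\}.
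\]
Using~\eqref{close}, the martingale isometry and the bound on $\ell$ for the three terms, we get
\[
\sum_k\E|X_k-X_k^0|\lesssim M^{10}\eps^{-1/2}+Z/\eps+\sqrt\eps\,\ell=o(1/\eps).
\]
The summands of~\eqref{signal} are bounded. After discarding $o(1/\eps)$ of them, we may therefore assume that $k\to\infty$ and $\E|X_k-X_k^0|\to0$ uniformly.

Rescale time around $k\eps$ by $\eps$, and space by $\sqrt\eps$. The variables $X_k^0$ and $V_k$ become integrals of fixed, exponentially decaying kernels against a Wiener process and two independent normalized compound Poisson processes, all started at time $-k$. By the central limit theorem, $(X_k^0,V_k)$ converges in law to the centered Gaussian pair
\[
X=\int_{-1}^0\eta_t^b\,dt+W_0^b-W_{-1}^b,\qquad V=\int_0^1\eta_t^a\,dt .
\]
Here $W,W^a,W^b$ are independent scalar Wiener processes, and $\eta^i$ is the stationary solution of $d\eta^i=-\eta^i\,dt+dW-dW^i$. We have $\E\eta_t^b\eta_s^b=e^{-|t-s|}$ and $\E\eta_t^a\eta_s^b=\frac12e^{-|t-s|}$. Hence
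\[
\E X^2=2e^{-1}+1-2e^{-1}=1,\qquad\E XV=\tfrac12(1-e^{-1})^2 .
\]

With probability tending to one, $\Xi_k=1$ exactly when $X_k>0$ or the slot contains no point of $\bar N^a$. The latter event has probability $e^{-1}$. It is independent of $(X_k^0,V_k)$ once the photons of the slot are omitted from $V_k$, and this omission changes $V_k$ by $O(\sqrt\eps)$ in~$L^2$. Since $V_k$ is centered and bounded in $L^2$,
\[
\E\bigl[(\Xi_k-\tfrac12)V_k\bigr]\to(1-e^{-1})\,\E\bigl[V\mathbf 1_{\{X>0\}}\bigr]=(1-e^{-1})\frac{\E XV}{\sqrt{2\pi}}=\vartheta .
\]
Also $\Pr\{X_k>0\}\to\frac12$. The summands of~\eqref{signal} thus tend to $\frac12-2\vartheta^2\kappa$, and there are $(1+o(1))\sqrt\lambda$ of them. Finally,
\[
2\vartheta^2=\frac{(1-e^{-1})^6}{4\pi}>\frac1{198},
\]
which proves (c).\qed

\end{document}
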